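# The Price of Accuracy for Euclidean Clustering Coresets with Concentrated Geo-Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A private coreset for $(k,z)$-clustering preserves the cost of every set of $k$ centers up to a relative error $\eta$ and an additive error. A recent construction under local concentrated geo-privacy (CGP) has an additive error that grows linearly with the number $n$ of users. We show that linear growth is unavoidable until $n$ reaches a power of $k$ whose exponent diverges as $\eta\to0$.

Fix $z\ge1$, let $\eta$ be small, let $k$ be large in terms of $\eta$, and let the dimension lie between a constant multiple of $\eta^{-4}\log k$ and $k$. For one-round $\rho$-CGP protocols, the optimal additive error is $\Theta(n\,\eta^{1-z}(\log k/\rho)^{z/2})$ for all $n$ from a fixed polynomial in $k$ up to $k^{\Theta(1/\eta^2)}$. For larger $n$, it is $k^{\Theta(1/\eta^2)}\sqrt n/\rho^{z/2}$ up to factors polylogarithmic in $n$. For fully interactive protocols, the error remains linear up to $n=k^{\Omega(\eta^{-2/3}/\log(1/\eta))}$; the exact exponent in this case is left open. The lower bounds also extend to ordinary local differential privacy. The upper bounds are information-theoretic and need no bound on the data.

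## 1 Introduction

In Euclidean $(k,z)$-clustering, one chooses $k$ centers to minimize the sum of the $z$-th powers of the distances from the data points to their nearest centers. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. A coreset is a summary that preserves this cost for all choices of centers simultaneously. Once a coreset has been released privately, an analyst can compare any number of clusterings at no further privacy cost.

With a trusted curator and bounded data, differentially private coresets exist with additive error polynomial in $k$ and the dimension $d$, and the degree of the polynomial does not depend on the accuracy (Feldman et al., 2009). Under local differential privacy (LDP), the known $(1+\eta)$-approximations for $k$-means have additive error about $k^{O(\eta^{-2}\log(1/\eta))}\sqrt{nd}$ (Chang et al., 2021; Dupré la Tour et al., 2024). They summarize a random projection of the data and then output centers. The lower bound of Stemmer (2021) is $\Omega(\sqrt n)$. We know of no earlier lower bound for locally private coresets in which the exponent of $k$ grows with the accuracy.

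Concentrated geo-privacy (Liang & Yi, 2023) relaxes LDP by allowing distant inputs to be distinguished. Anonymous (2026) gave an interactive local $\rho$-CGP construction of $(k,z)$-coresets with size $\widetilde O(k\eta^{-2z-2})$ and additive error
$$\widetilde O\Big(kN_{\max}\,\rho^{-z/2}\big(\eta(\sqrt k+\sqrt d)^z+\eta^{1-z}d^{z/2}\big)\Big),$$
where $N_{\max}$ is the largest weight in the coreset. The weights sum to about $n$. For fixed $\eta$ and $\rho$, this bound is therefore at least $n(k+d)^{z/2}$ up to logarithmic factors, so the error per user does not decrease as users are added. We ask how small the error per user can be, and how many users are needed before it starts to decrease.

**Our Results** Let $K$ and $\kappa$ denote large and small constants depending only on $z$. For this overview, assume that $\eta$ is sufficiently small, $k\ge2^{\eta^{-5}}$, and $K\eta^{-4}\log k\le d\le k$. Corollary 4.5 determines the optimal additive error as follows.

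| Protocols | Number of users | Optimal additive error | Tight up to |
|---|---|---|---|
| One round | $k^K\le n\le k^{\kappa/\eta^2}$ | $n\,\eta^{1-z}(\log k/\rho)^{z/2}$ | a constant |
| One round | $n\ge k^{\kappa/\eta^2}$ | $k^{\Theta(1/\eta^2)}\sqrt n/\rho^{z/2}$ | $\mathrm{polylog}\,n$ |
| Fully interactive | $k^K\le n\le k^{\kappa\eta^{-2/3}/\log(1/\eta)}$ | $n(\log k/\rho)^{z/2}$ | $\mathrm{poly}(1/\eta)$ |

Thus the factor $(k+d)^{z/2}$ of Anonymous (2026) can be replaced by $(\log k)^{z/2}$ in a single round. In the range of the last row, no amount of interaction improves the resulting dependence on $n$, $k$ or $\rho$. In particular, no protocol has error $f(\eta)\,\mathrm{poly}(k,d)\,n^{0.99}/\rho^{z/2}$ for all parameters.

The lower bounds extend to smaller $k$. The interactive bound needs only $\log k\ge\log^2(1/\eta)$. For every fixed $\delta\in(0,1)$, a one-round bound with exponent $\Omega(\eta^{-2+\delta})$ holds once $k\ge\mathrm{poly}(1/\eta)$. The same exponents hold under LDP. All these lower bounds concern coresets, and we make no claim about the easier task of outputting one good set of centers.

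Our one-round bound follows the route of Edmonds et al. (2020), who characterized non-interactive LDP query release by a factorization norm and deduced lower bounds for marginals. We use a variant of the pattern matrix method (Sherstov, 2011), together with the link between approximate degree and secret sharing (Bogdanov et al., 2016). The DNF formulas of Sherstov (2022), which encode the inputs of a hard function by indistinguishable distributions, give the exponent $\eta^{-2+\delta}$. To reach $\eta^{-2}$, we construct a formula whose hard negative inputs violate half of every term. Disjunctions were previously encoded by centers to prove computational hardness of private coresets (Ghazi et al., 2026) and lower bounds for near-neighbor data structures (Andoni et al., 2006).

Our interactive bound hides a lattice in the data, in the spirit of Bruna et al. (2021). Each center guesses a vector of blockwise inner products, an idea from fine-grained hardness of approximation (Rubinstein, 2018; Abboud & Ron-Zewi, 2024). The analysis combines a statistical-dimension argument (Blum et al., 1994) with the product structure of transcripts (see Duchi & Rogers, 2019; Joseph et al., 2019).

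## 2 Preliminaries

**Euclidean Clustering Problems** For $P=(x_1,\dots,x_n)\in(\mathbb R^d)^n$ and $C\subseteq\mathbb R^d$, let $\mathrm{cost}_z(P,C)=\sum_i\mathrm{dist}(x_i,C)^z$. For a weighted set, each term is multiplied by its weight. Throughout, $z\ge1$ is fixed and $k\ge2$. Unless stated otherwise, the positive constants $K,\kappa,\eta_0$ and those in asymptotic notation depend only on $z$, and they may change between occurrences. Logarithms are natural by default.

**Definition 2.1 (Coreset).** A weighted set $S\subseteq\mathbb R^d$ is an $(\eta,A)$-coreset of $P$ if, whenever $1\le|C|\le k$,
$$|\mathrm{cost}_z(S,C)-\mathrm{cost}_z(P,C)|\le\eta\,\mathrm{cost}_z(P,C)+A.$$

Our lower bounds place no restriction on the size of $S$.

**Concentrated Geo-Privacy** User $i$ holds $x_i$. The transcript of a local protocol begins with public randomness and has a bounded number of steps. In each step, a user selected by the transcript appends a message whose law depends only on that user's input and the transcript so far. Users may speak repeatedly. In a *one-round* protocol, each user sends one message, which depends only on their input and the public randomness. The output is computed from the transcript, whose law we denote by $\Pi(P)$.

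**Definition 2.2 (CGP).** A protocol is $\rho$-CGP if, whenever $P,P'$ differ only in the input of user $i$,
$$D_\alpha(\Pi(P)\,\|\,\Pi(P'))\le\alpha\rho\|x_i-x_i'\|^2\qquad\text{for all }\alpha>1,$$
where $D_\alpha$ is the Rényi divergence.

Adding $\mathcal N(0,\sigma^2I)$ to an $L$-Lipschitz map is $L^2/(2\sigma^2)$-CGP, and the parameters add under adaptive composition (Liang & Yi, 2023). Definition 2.2 therefore covers the protocols of Anonymous (2026).

Let $A_{\rm int}$ be the infimum of those $A$ for which some $\rho$-CGP protocol outputs an $(\eta,A)$-coreset with probability at least $2/3$ on every $P\in(\mathbb R^d)^n$. Define $A_{\rm one}\ge A_{\rm int}$ in the same way for one-round protocols.

**Approximate Degree** The approximate degree of $F:\{0,1\}^m\to\{0,1\}$ is the least degree of a real polynomial that is pointwise within $1/3$ of $F$. We use three known facts.

**Theorem 2.3.**

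(a) (Duality; Bogdanov et al., 2016.) If $F$ has approximate degree greater than $D$, there are distributions $\nu^0,\nu^1$ that have the same marginal on every set of at most $D$ coordinates and satisfy $\mathbb E_{\nu^1}F-\mathbb E_{\nu^0}F\ge2/3$.

(b) (Nisan & Szegedy, 1994.) The OR of $M$ bits has approximate degree $\Omega(\sqrt M)$.

(c) (Sherstov, 2022, Theorem 1.1.) For every $\delta>0$ and $m\ge1$, some DNF formula on $m$ variables of width $O_\delta(1)$ has approximate degree $\Omega_\delta(m^{1-\delta})$.

## 3 Lower Bounds for Coresets with CGP

We first reduce the lower bounds to a problem about maxima of affine functions, and then give one construction for each type of protocol. All proofs appear in Appendix A. The theorems of this section assume
$$0<\eta\le\eta_0,\qquad n\ge\eta^{-2},\qquad d\ge K\eta^{-4}\log k. \tag{1}$$
Their conclusions have the common form
$$\mathcal L(E)=\kappa\,\eta\left(\frac{E\log k}{\rho}\right)^{z/2}\min\{n,\ k^{\kappa E}\sqrt n\}. \tag{2}$$

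### 3.1 Hard Families

Put $\varphi(t)=(4-2t)^{z/2}$. Note that $\varphi'\le-1/2$ on $[0,1]$.

**Definition 3.1 (Hard Family).** Let $X$ be a finite set of unit vectors with uniform distribution $U$. Let $\mathcal A$ be a finite set of functions $x\mapsto\langle u,x\rangle-\beta$ with $\|u\|\le1$ and $0\le\beta\le1$. A finitely supported random parameter $\theta$ determines distributions $\mu^0_\theta,\mu^1_\theta$ on $X$ and a function $f_\theta$, which is the maximum of zero and at most $k-1$ members of $\mathcal A$. These objects form a *$(\gamma,\lambda)$-family* if

1. $\mathbb E_{\mu_\theta^0}\varphi(f_\theta)-\mathbb E_{\mu_\theta^1}\varphi(f_\theta)\ge\gamma$ for every $\theta$;
2. $\mathbb E_\theta\big(\mathbb E_{\mu_\theta^0}g-\mathbb E_{\mu_\theta^1}g\big)^2\le\lambda\,\mathbb E_Ug^2$ for every $g:X\to\mathbb R$.

The family has a *fixed null* if $\mu_\theta^0$ does not depend on $\theta$.

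By the first condition, an analyst who knows $\theta$ can use a coreset to distinguish the two distributions. By the second, a protocol that does not know $\theta$ collects almost no evidence about which one was used. Set $K_0=50\cdot2^z$.

**Lemma 3.2.** Suppose that a $(K_0\eta,\lambda)$-family exists, where $0<\lambda\le\eta^4$, $n\ge\eta^{-2}$, and $d\ge K\eta^{-2}\log(|X|+|\mathcal A|)$. Then
$$A_{\rm one}=\Omega\left(\eta\Big(\frac{\log(1/\lambda)}\rho\Big)^{z/2}\min\{n,\lambda^{-1/4}\sqrt n\}\right).$$
If the family has a fixed null, the same bound holds for $A_{\rm int}$.

### 3.2 One-Round Protocols

**From Formulas to Centers** Let $\Sigma$ be a finite alphabet. A *term* of width $w$ is a pair $(T,\tau)$ with $T\subseteq[m]$, $|T|=w$, and $\tau\in\Sigma^T$. Given a collection of such terms and a threshold $0\le t<w$, define on $\Sigma^m$
$$F(y)=\max\Big\{0,\ \max_{(T,\tau)}|\{l\in T:y_l=\tau_l\}|-t\Big\}.$$
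Distributions $\nu^0,\nu^1$ on $\Sigma^m$ form a *$D$-pair* for $F$ if they have the same marginal on every set of at most $D$ coordinates, $F\in\{0,w-t\}$ on their supports, and $\nu^1(F>0)-\nu^0(F>0)\ge2/3$.

**Lemma 3.3.** Suppose that the terms use at most $M$ distinct sets $T$, and that $F$ has a $D$-pair whose densities relative to the uniform distribution are at most $H$. Let $q\ge3$ be a multiple of $|\Sigma|$ with $Mq^w<k$. Then there is a $(\gamma,\lambda)$-family with
$$\gamma=\frac{w-t}{3\sqrt{wm}},\qquad\lambda=H^2(q-1)^{-D},\qquad|X|=q^m,\qquad|\mathcal A|<k.$$
If $|\Sigma|=2$, the conclusion holds with $H=2$ regardless of the densities.

The resulting exponent of $k$ is about $D/w$. It is of order $\gamma^{-2}$ if both $D=\Omega(m)$ and $w-t=\Omega(w)$. We obtain both properties by secret-sharing each input of an OR among a random set of $w$ coordinates, using the polynomial scheme of Shamir (1979).

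**Lemma 3.4.** For every integer $h\ge128$, there are $M=O(h^2)$, $w=O(\log h)$, an alphabet of size $w^M$, and a collection of terms on at most $M$ sets, with $m=hw$ and $t=w/2$, such that $F$ has an $(m/16)$-pair with densities at most $|\Sigma|^w$.

Taking $h=\Theta(\eta^{-2})$ gives part (a) of the next theorem. Part (b) uses Theorem 2.3(c) in place of Lemma 3.4.

**Theorem 3.5.** Assume (1).

(a) If $k\ge2^{\eta^{-5}}$, then
$$A_{\rm one}\ge\mathcal L(\eta^{-2})=\kappa\,\eta^{1-z}\Big(\frac{\log k}\rho\Big)^{z/2}\min\{n,\ k^{\kappa/\eta^2}\sqrt n\}.$$

(b) For every $\delta\in(0,1)$, if $k\ge\eta^{-K}$, then $A_{\rm one}\ge\mathcal L(\eta^{-2+\delta})$. Here $K,\kappa,\eta_0$ also depend on $\delta$.

### 3.3 Fully Interactive Protocols

In the preceding construction both distributions depend on $\theta$, so an interactive protocol might learn $\theta$ and then query $f_\theta$. We now construct a family with a fixed null.

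**Hidden Lattice Construction** Let $B\ge K$ be a multiple of $4$, and let $L\ge\log B$ be an integer. Let $X$ consist of the vectors $y/\sqrt{2LB}$ with $y\in\{\pm1\}^{L\times2B}$. The parameter $\theta=(V_1,\dots,V_L)$ consists of independent uniform $B$-subsets of $[2B]$. Define $I=I(y)\in\mathbb Z^L$ by
$$I_j=\frac12\sum_{l\in V_j}y_{j,l}.$$

The binary entropy of $1/10$ is less than $0.47$. By the Gilbert–Varshamov bound, there is therefore a linear code $\mathcal D\subseteq\mathbb F_2^L$ with dimension at least $L/2$ and minimum distance greater than $L/10$. Let
$$\Lambda=\{s\in\mathbb Z^L:s\bmod2\in\mathcal D^\perp\}.$$
Set $\mu^0_\theta=U$, and let $\mu_\theta^1$ be $U$ conditioned on $I\in\Lambda$. Finally, let
$$f_\theta=\max_{s\in\Lambda,\ \|s\|^2\le4LB}\frac{2\langle I,s\rangle-\|s\|^2}{N},\qquad N=3LB^{3/2}. \tag{3}$$

**Theoretical Analysis** Apart from the truncation in (3), $Nf_\theta$ equals $\|I\|^2-\mathrm{dist}(I,\Lambda)^2$. The first term has the same low moments under both distributions. The second is of order $L$ under the null and vanishes under the alternative. Naming a center takes only $O(L\log B)$ bits, while each Fourier character that reveals the lattice hides $\Omega(LB)$ bits.

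**Lemma 3.6.** If $k\ge B^L$, this is a $(B^{-3/2}/300,\ 2^{-BL/20})$-family with a fixed null, and $\log(|X|+|\mathcal A|)=O(BL)$.

Choosing $B=\Theta(\eta^{-2/3})$ gives the interactive bound.

**Theorem 3.7.** Assume (1) and $\log k\ge\log^2(1/\eta)$. Then
$$A_{\rm int}\ge\mathcal L\big(\eta^{-2/3}/\log(1/\eta)\big).$$
Consequently, there are no constants $a,b>0$ and function $f$ for which $A_{\rm int}\le f(\eta)(kd)^bn^{1-a}\rho^{-z/2}$ holds for all parameters.

The same families apply under $\varepsilon$-LDP, where changing one input changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$.

**Corollary 3.8.** Replace $\rho$-CGP by $\varepsilon$-LDP with $0<\varepsilon\le1$, and restrict inputs and centers to the unit ball. Then the lower bounds in Theorems 3.5 and 3.7 hold with $\mathcal L(E)$ replaced by $\kappa\eta\min\{n,k^{\kappa E}\sqrt n/\varepsilon\}$.

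## 4 Matching Coresets with CGP

We now match both regimes of Theorem 3.5(a). The protocol combines random projections at each distance scale, as in near-neighbor search (Kushilevitz et al., 2000), with a frequency oracle based on random characters (cf. Bassily & Smith, 2015). Rounding a projection to a grid is discontinuous, so we use the probabilities of a randomized rounding, which are Lipschitz.

**Private Construction** By scaling, assume $\rho=1$, and let $\eta\le\eta_0$. The protocol has a list size $\ell\in\{1,k\}$. Set
$$m=\lceil K\eta^{-2}\log(\ell/\eta)\rceil,\qquad R=\sqrt d+\sqrt{2\log(10n)},\qquad r_j=(1+\eta)^j/n.$$
Let $J$ be the least index with $r_J\ge2R/\eta$. For $b\in\mathbb Z^m$, write $\chi_\omega(b)=\exp(2\pi\sqrt{-1}\,\langle\omega,b\rangle)$.

> **Algorithm 1: Report of a user holding $x$**
>
> 1. Send $y=x+\xi$, where $\xi\sim\mathcal N(0,I_d)$.
> 2. For each $j=0,\dots,J-1$, using fresh independent randomness:
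>    - Draw and send uniform $\Phi_j\in\{\pm1\}^{m\times d}$ and $\zeta_j,\omega_j\in[0,1]^m$. These define the map $v_j(u)=\Phi_ju/r_j+\zeta_j$.
>    - For $b\in\mathbb Z^m$, let $p_{j,b}(x)=\prod_{l=1}^m(1-|b_l-v_j(x)_l|)_+$.
>    - Send $Y_j=\sum_bp_{j,b}(x)\chi_{\omega_j}(b)+G_j$. The real and imaginary parts of $G_j$ are independent $\mathcal N(0,\sigma_j^2)$ variables, where $\sigma_j=2m\sqrt{dJ}/r_j$.

**Lemma 4.1.** Algorithm 1 is $1$-CGP.

For a list $D\subseteq\mathbb R^d$ of at most $\ell$ centers, the curator computes from this report
$$\mathcal B_j(D)=\{b\in\mathbb Z^m:\|b-v_j(c)\|^2\le(7/6+\eta)m\text{ for some }c\in D\},$$
$$Z(D)=\sum_{j<J}(r_{j+1}^z-r_j^z)\Big(1-\mathrm{Re}\sum_{b\in\mathcal B_j(D)}Y_j\overline{\chi_{\omega_j}(b)}\Big). \tag{4}$$
The next lemma shows that $Z(D)$ estimates the user's cost, truncated at distance $r_J$. We set $\mathrm{dist}(x,\emptyset)=\infty$.

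**Lemma 4.2.** Fix $x$ and $D$ with $|D|\le\ell$, and let $t=\min\{\mathrm{dist}(x,D),r_J\}$. Then
$$|\mathbb EZ(D)-t^z|=O(\eta t^z+n^{-z}).$$
Moreover, $Z(D)$ has subgaussian norm at most $\tau=(\ell/\eta)^{K/\eta^2}(d+\log n)^K$.

When $\ell=k$, the list can contain all the centers. When $\ell=1$, the curator keeps only the center nearest to $y$. The loss from this choice is independent of the dimension.

**Lemma 4.3.** Fix $x$ and $D$ with $1\le|D|\le k$, and let $c'$ be a point of $D$ nearest to $x+\xi$. Then
$$\mathbb E\big(\|x-c'\|-\mathrm{dist}(x,D)\big)^z=O((\log k)^{z/2}).$$

Costs beyond distance $r_J$ can be read directly from $y$. The curator outputs any dataset consistent with all the resulting cost estimates. We do not claim that this last step is efficient.

**Theorem 4.4.** For all $n,d\ge1$, $k\ge2$, $\rho>0$, and $\eta\in(0,1/2]$, with $W=(d+\log n)^K$,
$$A_{\rm one}\le\rho^{-z/2}\min\Big\{K\eta^{1-z}(\log k)^{z/2}n+\eta^{-K/\eta^2}W\sqrt{kn},\ \ (k/\eta)^{K/\eta^2}W\sqrt n\Big\}.$$
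The coreset can be taken to have size $\widetilde O(k\eta^{-2z-2})$.

Combining this with Section 3 gives the bounds announced in the introduction.

**Corollary 4.5.** Let $\eta\le\eta_0$, $k\ge2^{\eta^{-5}}$, and $K\eta^{-4}\log k\le d\le k$.

(a) If $k^K\le n\le k^{\kappa/\eta^2}$, then $A_{\rm one}=\Theta(n\eta^{1-z}(\log k/\rho)^{z/2})$. This is $\Theta(n\sqrt{\log k/\rho})$ for $k$-median and $\Theta(n\log k/(\eta\rho))$ for $k$-means.

(b) If $n\ge k^{\kappa/\eta^2}$, then $k^{\Omega(1/\eta^2)}\sqrt n\le\rho^{z/2}A_{\rm one}\le k^{O(1/\eta^2)}\sqrt n\,(\log n)^K$.

(c) If $k^K\le n\le k^{\kappa\eta^{-2/3}/\log(1/\eta)}$, then $A_{\rm int}$ is within a factor $\mathrm{poly}(1/\eta)$ of $n(\log k/\rho)^{z/2}$.

## 5 Conclusion

For small $\eta$, large $k$, and the dimensions in Corollary 4.5, the optimal error per user of a one-round geo-private coreset stays at $\Theta(\eta^{1-z}(\log k/\rho)^{z/2})$ from polynomially many users up to $k^{\Theta(1/\eta^2)}$ users. Interaction does not remove this phenomenon. The exponent for interactive protocols lies between $\Omega(\eta^{-2/3}/\log(1/\eta))$ and $O(\eta^{-2})$, and determining it remains open.

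## A Proofs

### A.1 Proof of Lemma 3.2

**Embedding.** Map $x\in X$ to $(x,0)$. Map the function $\langle u,\cdot\rangle-\beta$ to the center $(u,\sqrt{3-\|u\|^2+2\beta})$. Their squared distance is $4-2(\langle u,x\rangle-\beta)$. The zero function corresponds to $x_0=(0,\sqrt3)$.

By the Johnson–Lindenstrauss lemma, some linear map into $\mathbb R^d$ multiplies all distances among these points and the origin by factors in $[1-\eta/z,1]$. Apply this map, scale by
$$r=\sqrt{\log(1/\lambda)/(16\rho)},$$
and keep the same names for the images. Let $C_\theta$ consist of $x_0$ and the centers that define $f_\theta$. Then $|C_\theta|\le k$ and, for $x\in X$,
$$\mathrm{dist}(x,C_\theta)\le\|x-x_0\|\le2r,\qquad\big|r^{-z}\mathrm{dist}(x,C_\theta)^z-\varphi(f_\theta(x))\big|\le2^z\eta. \tag{5}$$

Put $p=\min\{1/2,\lambda^{-1/4}/(10\sqrt n)\}$. The assumptions give $pn\ge\eta^{-2}/10$. Under hypothesis $\sigma\in\{0,1\}$, draw the inputs independently from $(1-p)\delta_{x_0}+p\mu_\theta^\sigma$. Let $\Pi_\theta^\sigma$ be the resulting transcript law.

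**A coreset distinguishes the hypotheses.** Suppose that the protocol achieves $A\le\eta pnr^z$. Let $e_\sigma=\mathbb E_{\mu_\theta^\sigma}\varphi(f_\theta)$. By (5), the variable $\mathrm{cost}_z(P,C_\theta)/(pnr^z)$ has mean within $2^z\eta$ of $e_\sigma$. Its variance is at most $4^z/(pn)\le10\cdot4^z\eta^2$. By Chebyshev's inequality, with probability at least $0.9$ it is within $11\cdot2^z\eta$ of $e_\sigma$, and hence is at most $12\cdot2^z$.

With probability at least $0.9\cdot\frac23=0.6$, the normalized cost of $C_\theta$ on the coreset is therefore within $24\cdot2^z\eta$ of $e_\sigma$. Since $e_0-e_1\ge50\cdot2^z\eta$,
$$\mathrm{TV}(\Pi_\theta^0,\Pi_\theta^1)\ge0.2\quad\text{for every }\theta. \tag{6}$$

**The transcript does not distinguish them.** Let $Q$ be the transcript law when everyone holds $x_0$. The input set $X\cup\{x_0\}$ is finite, so at each step the possible message laws have densities relative to their average. Group these densities by speaker. Privacy makes all transcript laws mutually absolutely continuous, so we may divide by the factors for $x_0$. This gives
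$$\frac{d\Pi(x_1,\dots,x_n)}{dQ}=\prod_ig_i(x_i),\qquad g_i(x_0)=1,$$
where each $g_i(x)\ge0$ is a function of the transcript and does not depend on $\theta$.

Set $a_i=1-p+p\,\mathbb E_{\mu_\theta^0}g_i$ and $b_i=1-p+p\,\mathbb E_{\mu_\theta^1}g_i$. Both are at least $1/2$. The laws $\Pi_\theta^0$ and $\Pi_\theta^1$ have densities $\prod_ia_i$ and $\prod_ib_i$.

Let $Q_i$ have density $\prod_{j\ne i}a_j$. This is the transcript law when user $i$ holds $x_0$ and the others follow hypothesis $0$. Conditioned on the other inputs, $g_i(x)$ is the likelihood ratio for changing input $i$ from $x_0$ to $x$. Definition 2.2 with $\alpha=2$ thus gives
$$\mathbb E_{Q_i}g_i(x)=1,\qquad\mathbb E_{Q_i}g_i(x)^2\le e^{8\rho r^2}=\lambda^{-1/2}. \tag{7}$$
In particular, $\mathbb E_{Q_i}(a_i-b_i)=0$. Using $a\log(a/b)\le a(a/b-1)=(a-b)+(a-b)^2/b$, we obtain
$$\mathrm{KL}(\Pi_\theta^0\|\Pi_\theta^1)=\sum_i\mathbb E_{Q_i}\Big[a_i\log\frac{a_i}{b_i}\Big]\le2p^2\sum_i\mathbb E_{Q_i}\big(\mathbb E_{\mu_\theta^0}g_i-\mathbb E_{\mu_\theta^1}g_i\big)^2. \tag{8}$$

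In both cases of the lemma, the law of the random function $g_i$ under $Q_i$ is independent of $\theta$. With a fixed null, $Q_i$ itself is independent of $\theta$. In one round, $g_i$ depends only on the public randomness and the message of user $i$, and their joint law is unaffected by the other inputs.

We can therefore average (8) over $\theta$ and apply condition 2 of Definition 3.1 to $g_i$. With (7), this gives
$$\mathbb E_\theta\,\mathrm{KL}(\Pi_\theta^0\|\Pi_\theta^1)\le2np^2\lambda^{1/2}\le0.02.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $0.1$. This contradicts (6). Hence $A>\eta pnr^z$, which is the claimed bound. ∎

### A.2 Proof of Lemma 3.3

Let $(e_{l,a})_{l\in[m],a\in[q]}$ be orthonormal vectors. The set $X$ consists of the vectors
$$x(j)=m^{-1/2}\sum_le_{l,j_l},\qquad j\in[q]^m.$$
For each set $T$ in use and each $j'\in[q]^T$, put in $\mathcal A$ the function with $u=w^{-1/2}\sum_{l\in T}e_{l,j'_l}$ and $\beta=t/\sqrt{wm}$. Its value at $x(j)$ is
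$$\big(|\{l\in T:j_l=j'_l\}|-t\big)/\sqrt{wm}.$$

Call a map $[q]\to\Sigma$ *balanced* if its fibers have equal size. Let $\theta_1,\dots,\theta_m$ be independent uniform balanced maps, applied coordinatewise. Include $(T,j')$ in $f_\theta$ when $(T,\theta(j'))$ is a term. The best agreement of $j$ with a preimage of $\tau$ equals the agreement of $\theta(j)$ with $\tau$. Hence
$$f_\theta(x(j))=F(\theta(j))/\sqrt{wm}.$$
To sample $\mu_\theta^\sigma$, draw $y\sim\nu^\sigma$ and choose $j$ uniformly in $\theta^{-1}(y)$. Condition 1 of Definition 3.1 follows from $\varphi'\le-1/2$ and the definition of a $D$-pair.

For condition 2, let $\psi$ be the difference of the densities of $\nu^0$ and $\nu^1$. Because $\theta$ is balanced, $\psi\circ\theta$ is the difference of the densities of $\mu_\theta^0$ and $\mu_\theta^1$. Write $\psi=\sum_S\psi_S$ and $g=\sum_Sg_S$ for the orthogonal decompositions under the uniform distributions. Here the component indexed by $S\subseteq[m]$ depends only on the coordinates in $S$ and has mean zero in each of them. Equality of marginals gives $\psi_S=0$ for $|S|\le D$.

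Take a real orthonormal basis $\phi_0=1,\phi_1,\dots$ of the functions on $\Sigma$. The variable $\theta_l(a)$ is uniform, and $\sum_a\phi_s(\theta_l(a))=0$ for $s\ne0$. By symmetry among the pairs $a\ne a'$,
$$\mathbb E_\theta\big[\phi_s(\theta_l(a))\phi_{s'}(\theta_l(a'))\big]=\begin{cases}0,&s\ne s',\\1,&s=s'=0,\\(q\mathbf 1[a=a']-1)/(q-1),&s=s'\ne0.\end{cases}$$
As a kernel for the uniform distribution on $[q]$, the last expression is $1/(q-1)$ times the projection onto mean-zero functions. Expanding $\psi$ in the product basis gives
$$\mathbb E_\theta\big(\mathbb E_U[g\cdot(\psi\circ\theta)]\big)^2=\sum_{|S|>D}\frac{\|\psi_S\|_2^2\,\|g_S\|_2^2}{(q-1)^{|S|}}.$$
Now $\|\psi_S\|_2\le\|\psi\|_\infty\le H$ and $\sum_S\|g_S\|_2^2=\mathbb E_Ug^2$, which proves condition 2. If $|\Sigma|=2$, then $\|\psi_S\|_2$ is the absolute value of a single Fourier coefficient, so it is at most $\mathbb E|\psi|\le2$. ∎

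### A.3 Proof of Lemma 3.4

By Theorem 2.3(a) and (b), for some $M=O(h^2)$ with $M>4h$, there are distributions $\pi^0,\pi^1$ on $\{0,1\}^M$ with equal $4h$-wise marginals and $\pi^1(b\ne0)-\pi^0(b\ne0)\ge2/3$. Let $w$ be the least power of two with $w\ge2\log_2M$, and let $m=hw$.

**The sets.** There are $w$-sets $T_1,\dots,T_M\subseteq[m]$ such that
$$|\{e:|S\cap T_e|\ge w/2\}|<4h\quad\text{whenever }|S|\le m/16. \tag{9}$$
To see this, choose the sets independently and uniformly. For fixed $S$ and $e$,
$$\Pr[|S\cap T_e|\ge w/2]\le\binom w{w/2}16^{-w/2}\le2^{-w}.$$
So $S$ violates (9) with probability at most $(M2^{-w})^{4h}\le4^{-m}$. There are at most $2^m$ sets $S$, and a union bound applies.

**The formula.** Let $\mathbb F$ be the field with $w$ elements and let $\Sigma=\mathbb F^M$. Write $y_{l,e}$ for component $e$ of the symbol $y_l$. For each $e$, fix an identification of $T_e$ with $\mathbb F$. The terms are all pairs $(T_e,\tau)$ for which $(\tau_{l,e})_{l\in T_e}$ is the table of values of a monic polynomial of degree $w/2$.

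**The distributions.** To sample $\nu^\sigma$, first draw $b\sim\pi^\sigma$. Independently for each $e$, choose a polynomial of degree at most $w/2$ whose coefficient in degree $w/2$ is $b_e$ and whose other coefficients are uniform. Let $(y_{l,e})_{l\in T_e}$ be its values. Choose all remaining entries independently and uniformly. Only $Mw$ entries are constrained, so the density is at most $w^{Mw}=|\Sigma|^w$.

If some $b_e=1$, then $(T_e,y_{T_e})$ is a term and $F(y)=w/2$. If $b=0$, then $y$ agrees with any term $(T_e,\tau)$ in at most $w/2$ places, because the two polynomials in component $e$ differ by a monic polynomial of degree $w/2$. Thus $F=(w/2)\,\mathrm{OR}(b)$.

Any $w/2$ values of the $e$-th polynomial are uniform, whatever $b_e$ is. By (9), for $|S|\le m/16$ the conditional law of $y_S$ given $b$ depends on fewer than $4h$ bits of $b$. These bits have the same law under $\pi^0$ and $\pi^1$. So $\nu^0,\nu^1$ form an $(m/16)$-pair. ∎

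### A.4 Proof of Theorem 3.5

(a) Apply Lemma 3.4 with $h=\lfloor(6K_0\eta)^{-2}\rfloor$. We have $\log(|\Sigma|^w)=O(\eta^{-4}\log^2(1/\eta))$. For small $\eta$, the assumption on $k$ therefore gives $|\Sigma|^w\le\sqrt k$ and $M<\sqrt k$.

Let $q$ be the largest multiple of $|\Sigma|$ with $q^w\le\sqrt k$. Then $q^{2w}\ge(2q)^w>\sqrt k$. Lemma 3.3 gives a family with $\gamma=1/(6\sqrt h)\ge K_0\eta$. Using $q-1\ge\sqrt q$ and $h\ge128$,
$$\lambda\le q^{2w}(q-1)^{-hw/16}\le q^{-hw/64}\le k^{-h/256}.$$
Also $\log(|X|+|\mathcal A|)=O(h\log k)$. Lemma 3.2 applies under (1) and proves the bound.

(b) Use Theorem 2.3(c) with $\delta/2$ in place of $\delta$. Let $w=O_\delta(1)$ bound the width, and take $m=\lfloor(3K_0\eta)^{-2}/w\rfloor$. By splitting terms on extra variables, make every term have exactly $w$ literals. With $t=w-1$, the function $F$ is the DNF itself, and $M\le m^w$. By Theorem 2.3(a), it has a $D$-pair with $D=\Omega_\delta(\eta^{-2+\delta})$.

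Let $q$ be the largest even integer with $q^w\le\sqrt k$. For $k\ge\eta^{-K}$, we have $q\ge4$, $q^w\ge k^{1/4}$, and $Mq^w<k$. Lemma 3.3 gives
$$\gamma\ge K_0\eta,\qquad\lambda\le4k^{-D/(8w)},\qquad\log(|X|+|\mathcal A|)=O(\eta^{-2}\log k).$$
Apply Lemma 3.2. ∎

### A.5 Proof of Lemma 3.6

**The affine functions.** As a function of $x=y/\sqrt{2LB}$, the expression indexed by $s$ in (3) has a linear part of norm $\sqrt{2LB}\cdot\sqrt B\,\|s\|/N\le2\sqrt2/3<1$. Its offset is $\beta=\|s\|^2/N\le1$. The choice $s=0$ gives the zero function. For large $B$, the number of admissible $s$ is at most
$$e^{4L}\Big(\sum_{a\in\mathbb Z}e^{-a^2/B}\Big)^L\le\big(e^4(1+\sqrt{\pi B})\big)^L\le B^L.$$
There are at most $4^{BL}$ values of $\theta$, so $\log(|X|+|\mathcal A|)=O(BL)$.

**Condition 2.** Since $4$ divides $B$, we have $(-1)^{I_j}=\prod_{l\in V_j}y_{j,l}$. Thus $I\bmod2$ is uniform under $U$, and the density of $\mu_\theta^1$ is
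$$\sum_{v\in\mathcal D}\chi_{v,\theta},\qquad\chi_{v,\theta}(y)=\prod_{j:v_j=1}\ \prod_{l\in V_j}y_{j,l}. \tag{10}$$
This density is at most $2^L$.

For fixed nonzero $v\in\mathcal D$, the character $\chi_{v,\theta}$ is uniform over $\binom{2B}B^{|v|}\ge2^{BL/10}$ characters. Different $v$ give disjoint sets of characters. By Cauchy–Schwarz and Parseval,
$$\mathbb E_\theta\Big(\sum_{v\ne0}\mathbb E_U[g\chi_{v,\theta}]\Big)^2\le2^L\,2^{-BL/10}\,\mathbb E_Ug^2\le2^{-BL/20}\,\mathbb E_Ug^2.$$

**Condition 1.** Fix $\theta$ and write $\mu=\mu^1_\theta$. We have $f_\theta=Y-\Delta$, where
$$Y=\|I\|^2/N,\qquad\Delta=\min_s\|I-s\|^2/N\in[0,Y],$$
and the minimum is over admissible $s$.

The quantity $N\Delta$ is at least the Hamming distance from $I\bmod2$ to $\mathcal D^\perp$. Under $U$, this distance is at most $L/10$ with probability at most $2^{L/2}\,2^{0.47L}\,2^{-L}\le1/2$. Therefore
$$\mathbb E_U\Delta\ge\frac L{20N}=\frac{B^{-3/2}}{60}. \tag{11}$$

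Put $Z=\|I\|^2/B$. Under $\mu$, we have $\Delta=0$ unless $Z>4L$. In that case $\Delta\le Y=Z/(3L\sqrt B)\le e^{Z-4L}$. Under $U$, the $I_j$ are independent and subgaussian with variance proxy $B/4$, so $\mathbb E_Ue^Z\le2^{L/2}$. The density bound gives
$$\mathbb E_\mu\Delta\le2^{3L/2}e^{-4L}\le e^{-2L}\le B^{-2}. \tag{12}$$

Extend $\varphi$ from $[0,1]$ to a $C^4$ function on $[0,\infty)$ with $-K\le\varphi'\le-1/4$ and $|\varphi^{(4)}|\le K$. This is possible by smoothly making $\varphi'$ constant just beyond $1$.

Every nonconstant character in (10) involves more than four rows of $y$. Any four rows are thus jointly uniform under $\mu$, and the first four moments of $Y$ agree under $U$ and $\mu$. By Jensen's inequality,
$$\mathbb E_UY^4\le\mathbb E_UI_1^8/(81B^6)=O(B^{-2}).$$
A third-order Taylor expansion of $\varphi$ at zero now gives $|\mathbb E_U\varphi(Y)-\mathbb E_\mu\varphi(Y)|=O(B^{-2})$.

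Finally, $\varphi(Y)+\Delta/4\le\varphi(f_\theta)\le\varphi(Y)+K\Delta$. Together with (11) and (12), this yields
$$\mathbb E_U\varphi(f_\theta)-\mathbb E_\mu\varphi(f_\theta)\ge\frac{B^{-3/2}}{240}-O(B^{-2})\ge\frac{B^{-3/2}}{300}$$
for sufficiently large $B$. ∎

### A.6 Proofs of Theorem 3.7 and Corollary 3.8

Let $B$ be the largest multiple of $4$ with $B^{-3/2}/300\ge K_0\eta$, and let $L=\lfloor\log k/\log B\rfloor$. Then $B=\Theta(\eta^{-2/3})$ and $\log B\le\frac23\log(1/\eta)$, so $L\ge\log B$. Put $E=\eta^{-2/3}/\log(1/\eta)$. Lemma 3.6 gives a fixed-null family with $\log(1/\lambda)=\Theta(E\log k)$ and $\log(|X|+|\mathcal A|)=O(E\log k)$. Lemma 3.2 proves the lower bound.

For the consequence, fix $\eta$ so small that $\kappa Ea>b+1$. Take $n=\lfloor k^{\kappa E}\rfloor$ and $d=\lceil K\eta^{-4}\log k\rceil$, and let $k\to\infty$. The proposed upper bound is $o(n)\rho^{-z/2}$, whereas the lower bound is $\Omega_\eta(n)\rho^{-z/2}$.

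For Corollary 3.8, repeat A.1 with $r=1/3$ and $p=\min\{1/2,\lambda^{-1/2}/(20\varepsilon\sqrt n)\}$. All points and centers have norm at most $\sqrt5/3<1$, and (6) is unchanged. In (8), replace $g_i$ by $g_i-1$, which does not change the difference of expectations. Under $\varepsilon$-LDP, $|g_i-1|\le2\varepsilon$. The average divergence is then at most $8np^2\lambda\varepsilon^2\le0.02$, and again $A>\eta pnr^z$. ∎

### A.7 Proofs of Lemmas 4.1–4.3

**Lemma 4.1.** The vector $(p_{j,b}(x))_b$ is the law of the independent unbiased rounding of each coordinate of $v_j(x)$ to an adjacent integer. In one coordinate, this law is $2$-Lipschitz in the $\ell_1$ norm. Hence
$$\sum_b|p_{j,b}(x)-p_{j,b}(x')|\le2\|v_j(x)-v_j(x')\|_1\le\frac{2m\sqrt d}{r_j}\|x-x'\|.$$
For every value of the data-independent variables, the report $Y_j$ is therefore $1/(2J)$-CGP. The report $y$ is $1/2$-CGP. Composition completes the proof. ∎

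**Lemma 4.2.** Fix $j$, and let $b$ be the random rounding of $v_j(x)$. The functions $\omega\mapsto\chi_\omega(b')$, $b'\in\mathbb Z^m$, are orthonormal. So the last factor in the $j$-th summand of (4) has expectation
$$h_j=\Pr[b\notin\mathcal B_j(D)].$$

Because $\zeta_j$ is uniform, the rounding error $e=b-v_j(x)$ is independent of $\Phi_j$. Its coordinates are independent with density $u\mapsto(1-|u|)_+$, which has variance $1/6$. For a center $c$, put $s_c=\|x-c\|/r_j$. The coordinates of
$$b-v_j(c)=\Phi_j(x-c)/r_j+e$$
are independent and centered, with variance $s_c^2+1/6$ and subgaussian norm $O(\sqrt{s_c^2+1/6})$. By Bernstein's inequality and the choice of $m$,
$$\|b-v_j(c)\|^2\in(1\pm\eta/4)(s_c^2+1/6)\,m \tag{13}$$
except with probability $\eta^2/\ell$.

Let $s=\mathrm{dist}(x,D)/r_j$. If $s\ge1+\eta$, then (13) and a union bound give $h_j\ge1-\eta^2$.

If $s\le1$, then (13) for the nearest center $c$ gives $h_j\le\eta^2$. Moreover, $\|e\|\le\sqrt m$, so $b\notin\mathcal B_j(D)$ forces
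$$\|\Phi_j(x-c)\|/r_j\ge(\sqrt{7/6}-1)\sqrt m.$$
By the inequalities of Jensen and Khintchine, the $4z$-th moment of the left side is $O(s^{4z}m^{2z})$. Markov's inequality gives $h_j=O(s^{4z})$. Taking the geometric mean of the two bounds gives $h_j=O(\eta s^{2z})$.

We now sum over $j$ with the weights $r_{j+1}^z-r_j^z$. The indices with $r_{j+1}\le t$ have total weight at least $(t/(1+\eta))^z-n^{-z}$, and they satisfy $h_j\ge1-\eta^2$. This proves the required lower bound on $\mathbb EZ(D)$. The indices with $r_j<t$ have total weight at most $((1+\eta)t)^z$. The remaining indices contribute
$$O(\eta)\sum_{j<J:\,r_j\ge t}\eta\,r_j^z(t/r_j)^{2z}=O(\eta t^z).$$
This proves the upper bound.

A ball of radius $O(\sqrt m)$ contains $2^{O(m)}$ points of $\mathbb Z^m$, by comparison of volumes. Hence $|\mathcal B_j(D)|\le\ell\,2^{O(m)}$. Also $|Y_j|\le1+|G_j|$. Since $z\ge1$ and $r_J\ge1$, the subgaussian norm of $Z(D)$ is at most
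$$\ell\,2^{O(m)}\sum_{j<J}r_{j+1}^z(1+\sigma_j)\le\ell\,2^{O(m)}J^{3/2}\sqrt d\;r_J^z.$$
This is at most $\tau$, because $r_J=O(R/\eta)$ and $J=O(\eta^{-1}\log(nR/\eta))$. ∎

**Lemma 4.3.** Let $c^*\in D$ be nearest to $x$. Let $G$ be the maximum of zero and the standard Gaussians $\langle\xi,c-c^*\rangle/\|c-c^*\|$ for $c\in D\setminus\{c^*\}$. Then $\mathbb EG^z=O((\log k)^{z/2})$. Expanding $\|x+\xi-c'\|^2\le\|x+\xi-c^*\|^2$ gives
$$\|x-c'\|^2-\|x-c^*\|^2\le2\langle\xi,c'-c^*\rangle\le2G\big(\|x-c'\|+\|x-c^*\|\big).$$
Thus $0\le\|x-c'\|-\|x-c^*\|\le2G$. ∎

### A.8 Proofs of Theorem 4.4 and Corollary 4.5

It suffices to obtain relative error $O(\eta)$ for $\eta\le\eta_0$ and $\rho=1$. We use the standard inequality
$$|a^z-b^z|\le\eta b^z+O(\eta^{1-z})|a-b|^z\qquad(a,b\ge0). \tag{14}$$
Let $\mathcal E$ be the event that $\|y_i-x_i\|\le R$ for all $i$. Gaussian concentration gives $\Pr(\mathcal E)\ge0.9$. Split each cost as $u^z=\min\{u,r_J\}^z+(u^z-r_J^z)_+$.

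**Large distances.** On $\mathcal E$, for all $C$ and $i$,
$$\big|(\mathrm{dist}(y_i,C)^z-r_J^z)_+-(\mathrm{dist}(x_i,C)^z-r_J^z)_+\big|=O(\eta)\,\mathrm{dist}(x_i,C)^z. \tag{15}$$
Indeed, both terms vanish unless $\mathrm{dist}(x_i,C)\ge r_J-R\ge R/\eta$. In that case the two distances agree within a factor $1\pm\eta$.

**Small distances.** Given $C$, round its centers to the grid $(n\sqrt d)^{-1}\mathbb Z^d$, and discard those farther than $r_J+R$ from every $y_i$. Call the result $C^\circ$. On $\mathcal E$, the discarded centers are farther than $r_J$ from every $x_i$. Hence
$$\big|\min\{\mathrm{dist}(x_i,C^\circ),r_J\}-\min\{\mathrm{dist}(x_i,C),r_J\}\big|\le1/n. \tag{16}$$
On $\mathcal E$ we also have $C^\circ\subseteq\Gamma$, where $\Gamma$ is the set of grid points within $r_J+2R$ of some $x_i$. The set $\Gamma$ is determined by $P$, and $\log(|\Gamma|+1)=O(d\log(ndr_J))$.

For a set $D$ with $|D|\le k$, define $\widehat Z_i(D)$ by applying (4) to the report of user $i$. If $\ell=k$ or $D=\emptyset$, use the list $D$. Otherwise, use the single point of $D$ nearest to $y_i$.

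For fixed $D$, these variables are independent across users. Lemma 4.2, applied conditionally on $y_i$, bounds their subgaussian norms by $\tau$. Put $t_i=\min\{\mathrm{dist}(x_i,D),r_J\}$. Lemmas 4.2 and 4.3 and (14) give
$$|\mathbb E\widehat Z_i(D)-t_i^z|=O\big(\eta t_i^z+n^{-z}+\mathbf 1[\ell=1]\,\eta^{1-z}(\log k)^{z/2}\big). \tag{17}$$
There are at most $(|\Gamma|+1)^k$ sets $D\subseteq\Gamma$ with $|D|\le k$. By a union bound, with probability at least $0.9$ all of them satisfy
$$\Big|\sum_i\big(\widehat Z_i(D)-\mathbb E\widehat Z_i(D)\big)\Big|=O\Big(\tau\sqrt{nk\log(|\Gamma|+1)}\Big). \tag{18}$$

**The coreset.** The curator's estimate of the cost of $C$ is
$$\widehat{\mathrm{cost}}(C)=\sum_i\Big[\widehat Z_i(C^\circ)+(\mathrm{dist}(y_i,C)^z-r_J^z)_+\Big].$$
By (14)–(18), with probability at least $0.8$, every $C$ with $1\le|C|\le k$ satisfies
$$|\widehat{\mathrm{cost}}(C)-\mathrm{cost}_z(P,C)|\le K\eta\,\mathrm{cost}_z(P,C)+A_\ell, \tag{19}$$
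where
$$A_\ell=\mathbf 1[\ell=1]\,K\eta^{1-z}(\log k)^{z/2}n+(\ell/\eta)^{K/\eta^2}W\sqrt{kn}.$$

The curator chooses any $n$-point dataset $P'$ that satisfies all the inequalities (19) in place of $P$, and outputs an arbitrary set if there is none. On the event above, $P$ itself is a valid choice. Comparing the two sets of inequalities shows that every valid $P'$ is an $(O(\eta),O(A_\ell))$-coreset of $P$.

Finally, $P'$ has an $(\eta,0)$-coreset of size $\widetilde O(k\eta^{-2z-2})$ (Huang & Vishnoi, 2020), which the curator outputs. Taking the better of $\ell=1$ and $\ell=k$ proves Theorem 4.4.

For Corollary 4.5, note that $k\ge2^{\eta^{-5}}$ implies $\eta^{-K/\eta^2}\le k$ for small $\eta$. In parts (a) and (c), we also have $d+\log n\le2k$. The term $\eta^{-K/\eta^2}W\sqrt{kn}$ is then $k^{O(1)}\sqrt n$, which is at most $n$ once $n$ exceeds a sufficiently large fixed power of $k$. The first bound in Theorem 4.4 thus gives the upper bounds in (a) and (c). Theorems 3.5(a) and 3.7 give the corresponding lower bounds.

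In part (b), the upper bound is the second bound in Theorem 4.4. The lower bound follows from Theorem 3.5(a), since $\min\{n,k^{\kappa/\eta^2}\sqrt n\}\ge k^{\kappa/(2\eta^2)}\sqrt n$. ∎
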